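# Declaring Infeasibility under Any Number of Gaussian Process Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Bayesian optimization is used to design experiments under safety and regulatory requirements, which may be impossible to meet together. The COMBOO algorithm of Li, Zhang, Liu and Chen detects this within a query bound that grows with the information gain, the size of the search space and the number of constraints. We determine how far that guarantee can be improved. For independent centered Gaussian process constraints, declaring infeasibility at margin $\epsilon$ and small error probability $\delta$ takes $\exp(\Theta(\epsilon^{-2}\log^2(1/\delta)))$ queries in the worst case over all kernels, all finite search spaces and all numbers of constraints. Allowing thresholds up to $s$ multiplies this by $(1+s)^2$. The lower bound holds without observation noise. The matching test rests on a new variance inequality for nonconvex functions of a Gaussian vector.

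## 1 INTRODUCTION

A candidate drug must pass limits on toxicity, solubility and many other attributes, and a library may contain no molecule that passes them all. An optimizer should notice this early and stop spending experiments.

Li et al. (2024) equip their constrained multi-objective algorithm COMBOO with such a stopping rule. Suppose every candidate violates some constraint by at least $\epsilon$. Their Theorem 4 states that infeasibility is declared once

$$T\ge C^2\beta_T\gamma_T/\epsilon^2,\qquad \beta_T\asymp\log\big((m+c)|\mathcal X|T/\delta\big).\tag{1}$$

Here $m$ and $c$ count the objectives and constraints, $\mathcal X$ is the search space, $\gamma_T$ is the maximum information gain, and $C$ does not depend on $T$. Even for fixed $\epsilon$ and $\delta$, this bound can be arbitrarily large. We ask how much of it is necessary.

We make three **contributions**, stated with $L=\log(1/\delta)$.

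1. We construct centered constraints on which every sound test needs $e^{\Omega(L^2/\epsilon^2)}$ queries. With thresholds up to $s$, the bound becomes $(1+s)^2e^{\Omega(L^2/\epsilon^2)}$.

2. We give a test that matches this bound up to the constant in the exponent. Thus the information gain, the size of the search space and the number of constraints can all be removed from (1) at once.

3. Among bounds that keep the information gain, we show that $C^2\beta_T$ can be replaced by $O(cL)$. The factor $c$ is necessary up to logarithms.

## 2 RELATED WORK

**Declaring infeasibility.** The rule of Li et al. (2024) descends from Xu et al. (2023), and both certify every candidate through a confidence bound. Frequentist feasibility tests were studied by Kaufmann et al. (2018) for independent arms and by Gangrade et al. (2024) for linear constraints. The latter prove that the cost must grow with the dimension. Wilson (2024) stops Bayesian optimization using posterior probabilities, and our stopping rule is of that type.

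**Sparsifying Gaussian suprema.** De et al. (2024) approximate the supremum of a centered Gaussian process by that of a shifted subprocess of dimension-free size. See Nadimpalli (2026) for an optimal version. The error is relative to the expected supremum. With one centered constraint, that expectation is $O(\sqrt L)$ unless infeasibility is improbable, so these results already yield a domain-free bound. With several constraints, the individual suprema can be arbitrarily large, and the relevant quantity is a nonconvex max-min.

**Superconcentration and juntas.** Talagrand (1994) used hypercontractivity to improve variance bounds. Chatterjee (2008) and Tanguy (2015) applied the method to correlated Gaussian maxima under conditions on the covariance. Our reduction to few constraints is the junta argument of Friedgut (1998), applied to blocks of variables. See also Austin (2016). Proposition 2 uses the tribes function of Ben-Or and Linial (1985).

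**Potential arguments.** Our use of a squared Frobenius norm as a potential is modeled on stochastic localization (Eldan, 2013; Lee and Vempala, 2017). The analysis of our query rule combines the posterior sampling identity of Russo and Van Roy (2014) with variance reduction as in Barak et al. (2011).

## 3 PRELIMINARIES

### 3.1 Problem Statement

Let $\mathcal X$ be finite. The constraints $g_j\sim\mathcal{GP}(\mu_j,k_j)$, $j\in[c]$, are independent, with known means and known kernels satisfying $k_j(x,x)\le1$. A query at $x$ returns every $g_j(x)$ with independent $\mathcal N(0,\sigma^2)$ noise. We write $\mathcal D_t$ for the first $t$ queries and their answers. Our test ignores the objectives, and in our lower bounds the objectives are independent of the constraints.

A prior has *level* $s\ge0$ if $\mu_j(x)\ge-s$ for all $j$ and $x$. Centered priors have level $0$. Thresholds of at most $s$ on centered attributes give level $s$.

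The problem is feasible exactly when

$$M=\max_{x\in\mathcal X}\min_{j\in[c]}g_j(x)$$

is nonnegative. A *test* consists of an adaptive, possibly randomized query rule and a stopping time $\tau\le\infty$ at which it declares infeasibility.

**Definition 3.1** (Query complexity). A test is *sound* if $\mathbb P(M\ge0,\ \tau<\infty)\le\delta$. It *detects margin $\epsilon$ within $T$ queries* if $\mathbb P(M\le-\epsilon,\ \tau>T)\le\delta$. Let $T^*(s,\epsilon,\delta)$ be the least $T$ such that every prior of level $s$, with any $\mathcal X$ and any $c$, admits a test with both properties.

As in Theorems 3 and 4 of Li et al. (2024), the probabilities include the draw of the constraints. Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$ and $\kappa=L^2/\epsilon^2$.

### 3.2 Gaussian Analysis

Write $g_j(x)=\mu_j(x)+\langle\phi_j(x),\theta\rangle$. Here $\theta=(\theta_1,\dots,\theta_c)$ is standard Gaussian, and $\phi_j(x)$ is a vector of norm at most $1$ supported on block $j$. Then $M$ is a 1-Lipschitz, piecewise affine function of $\theta$. Almost everywhere, its gradient is one of the $\phi_j(x)$.

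The noise operator is $U_\varrho h(\theta)=\mathbb E_{\theta'}h(\varrho\theta+\sqrt{1-\varrho^2}\,\theta')$, with $\theta'$ standard Gaussian. We fix $\eta=1/20$ and use three standard facts.

- **(G1)** $\operatorname{Var}h\le\mathbb E\|\nabla h\|^2$. If $h$ is 1-Lipschitz, then $\mathbb P(h-\mathbb Eh\ge y)\le e^{-y^2/2}$ for $y\ge0$.
- **(G2)** (Nelson, 1973) $\|U_\varrho h\|_{L^q}\le\|h\|_{L^p}$ if $1<p\le q$ and $\varrho^2\le(p-1)/(q-1)$.
- **(G3)** (Laurent and Massart, 2000) For $W\sim\chi^2_n$ and $y>0$, each of the events $W>n+2\sqrt{ny}+2y$ and $W<n-2\sqrt{ny}$ has probability at most $e^{-y}$.

## 4 METHOD

The test learns the single number $M$ and does not certify individual candidates. Its parameters are

$$r=\epsilon/8,\qquad\delta'=\delta^2/8,\qquad\nu=\lceil8r^{-2}\log^2(4/\delta')\rceil=O(\kappa).$$

**Influential constraints.** Let $\nabla_j$ be the gradient in block $j$, and set

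$$J=\{j:\mathbb E\|\nabla_jM\|\ge e^{-16\nu}\}.$$

Since $\sum_j\|\nabla_jM\|\le1$, we have $|J|\le e^{16\nu}$. We merge the other constraints into $g_0=\min_{j\notin J}g_j$, with $g_0=+\infty$ if there are none.

**Smoothing.** We replace the minimum and maximum by their usual log-sum-exp versions.

**Definition 4.1** (Smoothed margin). With $\alpha=\log(|J|+2)/r$ and $\alpha'=\log(|\mathcal X|+1)/r$, let

$$\ell(x)=-\frac1\alpha\log\sum_{j\in J\cup\{0\}}e^{-\alpha g_j(x)},\qquad F=\frac1{\alpha'}\log\sum_xe^{\alpha'\ell(x)},\qquad f(\theta_J)=\mathbb E[F\mid\theta_J].$$

The associated probability weights are $q_j(x)=e^{\alpha(\ell(x)-g_j(x))}$ and $p(x)=e^{\alpha'(\ell(x)-F)}$.

The soft minimum loses at most $r$ and the soft maximum gains at most $r$, so $|F-M|\le r$.

> **Algorithm 1** Posterior sampling for the smoothed margin
>
> For $t=0,1,2,\dots$:
> 1. If $\mathbb P(M\ge0\mid\mathcal D_t)\le\delta$, **declare infeasibility**.
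> 2. Draw $\tilde g_j$ from the posterior for $j\in J$, and from the prior for $j\notin J$.
> 3. Compute the weights $\tilde p$ from $\tilde g$, and query $x_{t+1}\sim\tilde p$.

We count only queries and make no claim about computation time.

## 5 THEORETICAL RESULTS

Omitted proofs are in Appendix B. Constants are not optimized.

### 5.1 Results for Feasible Problems

**Proposition 1** (Soundness). *Any test that stops by line 1 of Algorithm 1 is sound.*

Indeed, $\mathbb P(M\ge0,\tau<\infty)=\sum_t\mathbb E[\mathbf 1\{\tau=t\}\,\mathbb P(M\ge0\mid\mathcal D_t)]\le\delta$.

### 5.2 Results for Infeasible Problems

**Lower bound.** We first give the obstruction.

**Theorem 1** (Lower bound). *There is an absolute constant $\delta_0>0$ with the following property. For all $\delta\le\delta_0$, $\epsilon\le1$ and $s\ge0$, there is a prior of level $s$ under which every sound test satisfies*

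$$\mathbb P(M\le-\epsilon,\ \tau>T)\ge\sqrt\delta\qquad\text{for all }T\le\tfrac1{10}(1+s)^2e^{\kappa/20000}.$$

*This holds even if the observations are noiseless.*

*Remark.* In the centered example, each of $K$ constraints has a random offset and $K$ settings of its own. The most unfavorable offset acts as a high threshold. To learn whether any setting clears it, a test must try a constant fraction of them.

**Upper bound.** No prior is much harder than these.

**Theorem 2** (Upper bound). *For every prior of level $s$, Algorithm 1 detects margin $\epsilon$ within $\lceil(1+\sigma^2)(1+s)^2e^{34\nu}\rceil$ queries.*

**Corollary 1** (Worst-case complexity). *For fixed $\sigma$, uniformly over $s\ge0$, $\epsilon\le1$ and all sufficiently small $\delta$,*

$$T^*(s,\epsilon,\delta)=(1+s)^2\exp\!\big(\Theta(\epsilon^{-2}\log^2(1/\delta))\big).$$

*Remark.* The margin need not be known. The proof of Theorem 2 is unaffected by earlier queries, so one can run consecutive phases with $\epsilon=1,\frac12,\frac14,\dots$. Only the constant in the exponent changes.

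**Variance inequality.** Theorem 2 rests on the following bound, in which $\|\cdot\|_*$ is the nuclear norm.

**Theorem 3** (Variance and gradient overlap). *Let $f:\mathbb R^n\to\mathbb R$ be smooth and 1-Lipschitz, with bounded Hessian. For independent standard Gaussian vectors $\theta,\theta'$, put*

$$Q=\mathbb E\langle\nabla f(\theta),\nabla f(\theta')\rangle^2,\qquad w=\mathbb E\|\nabla^2f(\theta)\|_*.$$

*Then $\operatorname{Var}(U_\eta f)\le(1+w)^{1/2}Q^{1/4}$.*

*Remark.* Under posterior sampling, the time average of $Q$ decays as $1/T$ for every kernel. For the smoothed margin, $w$ has a bound free of $\mathcal X$ and $c$. The balance between $w$ and $Q$ is sharp: for $f=\sqrt{1+\|\theta\|^2}$ we have $w\asymp\sqrt n$ and $Q\asymp1/n$, and both sides are of constant order.

### 5.3 Results in Terms of Information Gain

For fixed smooth kernels and $\epsilon\to0$, a bound of the form (1) is smaller than that of Theorem 2. The next result identifies the factor that should accompany $\gamma_T$.

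**Proposition 2** (Dependence on the number of constraints). *Let $\sigma>0$.*

*(i) Some sound test detects margin $\epsilon$ within $T$ queries whenever $T\ge16(1+\sigma^2)\,cL\gamma_T/\epsilon^2$.*

*(ii) For $n\ge3$, let $c=n2^{n-2}$, $\epsilon=1/(2n)$ and $\delta=1/100$. There are $c$ centered constraints with rank-one kernels, on fewer than $c$ points, for which every sound test has $\mathbb P(M\le-\epsilon,\ \tau>c/(2n))\ge1/2$.*

*Remark.* In (ii), with $\sigma$ and $m$ fixed and rank-one objectives, $\beta_T\gamma_T/\epsilon^2=O(\log^4c)$ at $T=c/(2n)$. Hence (1) can hold for any algorithm only if $C^2=\Omega(c/\log^5c)$.

## 6 CONCLUSION

Under independent centered Gaussian process priors, the cost of declaring infeasibility is bounded in terms of the margin, the confidence and the noise alone. We determined this bound up to the constant in its exponent, together with its dependence on thresholds. The centered lower bound uses many constraints with different kernels. We leave open the best exponent for a bounded number of constraints or a shared kernel.

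## A SUPPLEMENTAL DEFINITIONS

**Definition A.1** (Information gain). $\gamma_T$ is the maximum of $\frac12\log\det\big(I+\sigma^{-2}[k_j(x_t,x_{t'})]_{t,t'\le T}\big)$ over $j$ and $x_1,\dots,x_T$.

**Definition A.2** (Gradient matrices). For $\varphi,\psi$ in the Gaussian Sobolev space $W^{1,2}$, let $S(\varphi,\psi)=\mathbb E[\nabla\varphi\,\nabla\psi^\top]$ and $S(\varphi)=S(\varphi,\varphi)$. Thus $Q=\|S(f)\|_F^2$ in Theorem 3.

Matrices carry the trace inner product, and $(\varphi,\psi)=\mathbb E[\varphi\psi]$. We write $h_p$ for the orthonormal Hermite polynomials. They satisfy $h_p'=\sqrt p\,h_{p-1}$ and $U_\varrho h_p=\varrho^ph_p$, and (G2) gives $\|h_p\|_{L^4}\le3^{p/2}$.

## B PROOFS

### B.1 Proof of Theorem 1

Let $K=\lceil e^{\kappa/10^4}\rceil$ and $R=\sqrt{2\log(8K)}$. Since $\kappa\ge L^2$, taking $\delta_0$ small makes $L$, $\kappa$ and $K$ as large as needed.

**Lemma 1.** *Let $Y\sim\chi_q$ with $q\ge1$, and define $y_0$ by $\mathbb P(Y\ge y_0)=1/(4K)$. Then $y_0\le\sqrt q+R$ and $\mathbb P(Y\ge y_0+6\epsilon)\ge\delta^{1/5}/K$.*

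*Proof.* By (G1), $\mathbb P(y_0\le Y\le\sqrt q+R)\ge1/(8K)$. The density of $Y$ is proportional to $y^{q-1}e^{-y^2/2}$. For $y\le\sqrt q+R$, a shift by $a>0$ changes its logarithm by at least

$$\frac{(q-1)a}{y+a}-ay-\frac{a^2}2\ \ge\ a(\sqrt q-R-a)-a(\sqrt q+R)-\frac{a^2}2=-2aR-\frac{3a^2}2.$$

For $a=6\epsilon$ this is at least $-0.17L-83$. The probability in question is therefore at least $e^{-83}\delta^{0.17}/(8K)\ge\delta^{1/5}/K$. □

*Proof of Theorem 1.* It suffices to treat $T\le\sqrt K(1+s)^2/10$.

**Case 1: $(1+s)^2\le\sqrt K$.** Here $T\le K/2$. Take $c=K$, $\mathcal X=[K]^K$ and the centered constraints

$$g_j(x)=\tfrac12(\theta_{j,x_j}-\xi_j),$$

where all $\theta_{j,i}$ and $\xi_j$ are independent standard Gaussians. With $Z_j=\max_i\theta_{j,i}$, we have $M=\frac12\min_j(Z_j-\xi_j)$.

Let $\bar\Phi$ be the Gaussian tail. Lemma 1 with $q=1$ gives $\bar\Phi(y_0)=1/(8K)$ and $\bar\Phi(y_0+6\epsilon)\ge\delta^{1/5}/(2K)$. Consider the disjoint events

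$$B_j=\{y_0+2\epsilon\le\xi_j\le y_0+6\epsilon\}\cap\bigcap_{l\ne j}\{\xi_l<y_0,\ \xi_l\le Z_l\}.$$

We have $\bar\Phi(y+a)\le e^{-ay}\bar\Phi(y)$ and $y_0\ge\sqrt{\log K}\ge L/(100\epsilon)$. So the first event in the intersection has probability at least $\frac12\bar\Phi(y_0+2\epsilon)\ge\delta^{1/5}/(4K)$. By exchangeability, each of the others fails with probability at most $\frac1{8K}+\frac1{K+1}$, so together they hold with probability at least $1/4$. Hence $\sum_j\mathbb P(B_j)\ge\delta^{1/5}/16$.

Fix $j$ and condition on everything except $(\theta_{j,i})_i$, including the noise and the test's randomness. Suppose $B_j$ holds. Each query reads one entry $\theta_{j,i}$. The entries read in the first $T$ queries determine whether $\tau\le T$, and at least $K/2$ unread entries remain independent standard Gaussians.

With probability at least $7/8$, all entries read are below $y_0$. Given any such transcript:

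- With probability at least $7/8$, we have $Z_j<y_0$ and hence $M\le-\epsilon$.
- With probability at least $1-e^{-\delta^{1/5}/4}\ge\delta^{1/5}/8$, we have $Z_j\ge y_0+6\epsilon$ and hence $M\ge0$.

Whichever decision the test has made, it errs with conditional probability at least $\delta^{1/5}/8$. Summing over $j$,

$$\mathbb P(M\ge0,\tau\le T)+\mathbb P(M\le-\epsilon,\tau>T)\ge\delta^{2/5}/150\ge\delta+\sqrt\delta.$$

Soundness gives the claim.

**Case 2: $(1+s)^2>\sqrt K$.** Let $D=\lfloor s^2/4\rfloor\ge(1+s)^2/5$ and $n=\lfloor D/\sqrt K\rfloor$, so that $T\le K(n+1)/2$. Take $y_0$ from Lemma 1 with $q=D-n$, and put

$$\psi(y)=\sqrt{n+y^2},\qquad s'=\psi(y_0)+2\epsilon\le\sqrt D+R+2\le s.$$

By (G3), $y_0^2\ge q/4\ge n$, so $\psi'\ge1/2$ on $[y_0,\infty)$.

Choose a finite set $\mathcal C$ of unit vectors in $\mathbb R^D$ such that every unit vector has inner product at least $1-\epsilon/(4\sqrt D)$ with one of them. Take $\mathcal X=[K]\times\mathcal C$ and the single constraint $g(b,u)=\langle\theta_b,u\rangle-s'$, with independent standard Gaussian vectors $\theta_b$.

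Give the test noiseless values, to which it can add noise itself. In each block $b$, orthonormalize the queried directions in order of arrival, and complete them to a basis after time $T$. Each basis vector depends only on the test's randomness and on coordinates already read. Therefore all coordinates of the $\theta_b$ in these bases are independent standard Gaussians, and the unread ones remain so given the transcript.

Write $\|\theta_b\|^2=W_b+Y_b^2$, where $W_b$ comes from the first $n$ coordinates. By (G3) and a union bound, outside an event of probability at most $\delta$, every $b$ satisfies

$$\sqrt D/2\le\|\theta_b\|\le2\sqrt D,\qquad|W_b-n|\le2\sqrt{n\kappa}+2\kappa.$$

In that case $\big|\|\theta_b\|-\psi(Y_b)\big|\le|W_b-n|/\|\theta_b\|\le14\kappa K^{-1/4}\le\epsilon/2$, using $\epsilon\ge\kappa^{-1/2}$. The net contributes at most another $\epsilon/2$, so

$$\big|M-\big(\max\nolimits_b\psi(Y_b)-s'\big)\big|\le\epsilon.$$

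Off the exceptional event, then, $\max_bY_b<y_0$ implies $M\le-\epsilon$, and $\max_bY_b\ge y_0+6\epsilon$ implies $M\ge0$. The first implication gives $\mathbb P(M\le-\epsilon)\ge3/4-\delta$.

At least $K/2$ blocks receive at most $n$ queries, and their $Y_b$ are unread. Given any transcript, Lemma 1 shows that $\max_bY_b\ge y_0+6\epsilon$ with probability at least $\delta^{1/5}/4$. Soundness forces $\mathbb P(\tau\le T)\,\delta^{1/5}/4\le2\delta$. Hence $\mathbb P(M\le-\epsilon,\tau>T)\ge1/2$. □

### B.2 Proof of Theorem 2

We use Theorem 3, proved in B.3, and three lemmas. Note that $e^{-\nu}\le\delta'$.

**Lemma 2.** *If $h$ is 1-Lipschitz, then $\mathbb P(|h-\mathbb Eh|\ge r)\le\delta'+e^{7\nu}\operatorname{Var}(U_\eta h)$.*

*Proof.* Let $\omega^2=r^2/(8\log(4/\delta'))$. We first use the Maurey–Pisier rotation (Pisier, 1986). Put $\theta^a=\theta\cos a+\theta'\sin a$, whose derivative $\dot\theta^a$ is a standard Gaussian independent of $\theta^a$. For smooth $h$,

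$$h(\theta^\omega)-h(\theta)=\int_0^\omega\langle\nabla h(\theta^a),\dot\theta^a\rangle\,da.$$

Jensen's inequality, applied over $\theta'$ and over $a$, gives $\mathbb E\exp(y(U_{\cos\omega}h-h))\le e^{y^2\omega^2/2}$ for all real $y$. This extends to Lipschitz $h$ by uniform approximation. Hence

$$\mathbb P(|h-U_{\cos\omega}h|\ge r/2)\le2e^{-r^2/(8\omega^2)}=\delta'/2.$$

Let $W_i$ be the Hermite weight of $h$ at degree $i$, so that $\sum_iiW_i=\mathbb E\|\nabla h\|^2\le1$. Splitting at degree $\nu$,

$$\operatorname{Var}(U_{\cos\omega}h)\le400^\nu\operatorname{Var}(U_\eta h)+e^{-\nu\omega^2}/\nu.$$

Since $4/r^2\le\nu$ and $e^{-\nu\omega^2}\le\delta'/4$, Chebyshev's inequality at $r/2$ finishes the proof. □

**Lemma 3.** $\mathbb P(|M-f(\theta_J)|\ge3r)\le2\delta'$.

*Proof.* Let $h=M-\mathbb E[M\mid\theta_J]$ and $I_j=\mathbb E\|\nabla_jM\|$, so that $\sum_jI_j\le1$. Apply (G1) conditionally on $\theta_J$, and then (G2) with $p=4/3$ and $q=2$:

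$$\operatorname{Var}(U_\eta h)\le\sum_{j\notin J}\mathbb E\big(U_\eta\|\nabla_jM\|\big)^2\le\sum_{j\notin J}I_j^{3/2}\le e^{-8\nu}.$$

Lemma 2 applied to $h/2$ gives $\mathbb P(|h|\ge2r)\le2\delta'$. Finally, $|f-\mathbb E[M\mid\theta_J]|\le r$. □

**Lemma 4.** *If $\mathbb P(M\le0)>\delta$, then $w=\mathbb E\|\nabla^2f\|_*$ satisfies $1+w\le(1+s)e^\nu$.*

*Proof.* All derivatives are in $\theta_J$, and all sums over $j$ range over $J$. We have

$$\nabla F=\sum_{x,j}p(x)q_j(x)\phi_j(x).\tag{2}$$

The soft maximum is convex, so

$$\nabla^2F\succeq\sum_xp(x)\nabla^2\ell(x)\succeq-B,\qquad B=\alpha\sum_{x,j}p(x)q_j(x)\phi_j(x)\phi_j(x)^\top.$$

Since $\operatorname{tr}B\le\alpha$, it follows that $\|\nabla^2F\|_*\le\operatorname{tr}\nabla^2F+2\alpha$. Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}\nabla^2F=\mathbb E\langle\theta_J,\nabla F\rangle=\mathbb E\sum_{x,j}p(x)q_j(x)\big(g_j(x)-\mu_j(x)\big).$$

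Now $g_j(x)=\ell(x)+\alpha^{-1}\log(1/q_j(x))$ and $\ell(x)\le M$. The entropy of $q(x)$ is at most $\log(|J|+1)\le\alpha$. So the right side is at most $\mathbb EM^++1+s$.

By (G1), the hypothesis gives $\mathbb EM\le\sqrt{2L}$, and hence $\mathbb EM^+\le\sqrt{2L}+1$. By Jensen's inequality, $w\le s+\sqrt{2L}+2+2\alpha$. The claim follows from $\sqrt{2L}\le\nu$, $\alpha\le18\nu^2$ and $\nu\ge512$. □

*Proof of Theorem 2.* Assume $\mathbb P(M\le0)>\delta$, since otherwise there is nothing to prove. For the analysis, let the queries continue after $\tau$.

The posterior of $\theta_J$ is $\mathcal N(m_t,\Sigma_t)$ with $\Sigma_t\preceq I$. Let $f_t(\xi)=f(m_t+\Sigma_t^{1/2}\xi)$, and let $Q_t,w_t$ be its quantities in Theorem 3. By (2), $f_t$ is 1-Lipschitz. Also $w_t\le\mathbb E[\|\nabla^2f\|_*\mid\mathcal D_t]$, so $\mathbb Ew_t\le w$.

After drawing $x_{t+1}$, draw an index $j$ with the weights $\tilde q_j(x_{t+1})$. Put $\tilde\phi=\phi_j(x_{t+1})$, with $\phi_0=0$. The query observes at least this direction, so

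$$\Sigma_t-\Sigma_{t+1}\succeq\Sigma_t\tilde\phi\tilde\phi^\top\Sigma_t/(1+\sigma^2).$$

By (2), the mean of $\tilde\phi$ given the posterior draw $\tilde\theta_J$ is $\tilde v=\nabla f(\tilde\theta_J)$. Given $\mathcal D_t$, all these draws are independent of $v=\nabla f(\theta_J)$, and $\tilde v$ has the same law as $v$. Jensen's inequality yields

$$(1+\sigma^2)\,\mathbb E[v^\top(\Sigma_t-\Sigma_{t+1})v]\ge\mathbb E(v^\top\Sigma_t\tilde v)^2=\mathbb EQ_t.$$

Thus $\sum_t\mathbb EQ_t\le1+\sigma^2$. For $T$ as in the theorem, some deterministic $t<T$ has $\mathbb EQ_t\le(1+s)^{-2}e^{-34\nu}$. By Theorem 3, Hölder's inequality and Lemma 4,

$$\mathbb E\operatorname{Var}(U_\eta f_t)\le(1+w)^{1/2}(\mathbb EQ_t)^{1/4}\le e^{-8\nu}.$$

Let $\hat M=\mathbb E[f\mid\mathcal D_t]$. Lemma 2, applied under the posterior and averaged, gives $\mathbb P(|f-\hat M|\ge r)\le2\delta'$. With Lemma 3, the event $\mathcal E=\{|M-\hat M|\ge\epsilon/2\}$ has probability at most $4\delta'=\delta^2/2$.

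Suppose $M\le-\epsilon$ and $\tau>t$. If $\hat M>-\epsilon/2$, then $\mathcal E$ occurs. Otherwise $\mathbb P(\mathcal E\mid\mathcal D_t)\ge\mathbb P(M\ge0\mid\mathcal D_t)>\delta$, which has probability at most $\delta/2$ by Markov's inequality. The total is at most $\delta^2/2+\delta/2\le\delta$. □

### B.3 Proof of Theorem 3

We reveal a noisy copy of $\theta$ one direction at a time, always choosing a top eigenvector of the current gradient matrix. The next two lemmas show that the squared Frobenius norm of that matrix decreases on average.

**Lemma 5.** *For $\varphi,\psi\in W^{1,2}$,*

$$\|S(\varphi,\psi)\|_F^2\le9\big(\|S(\varphi)\|_{\rm op}\,\mathbb E\psi^2+\langle S(\varphi),S(\psi)\rangle\big).$$

*Proof.* By density, assume both functions are polynomials. Rotate so that $S(\varphi)=\operatorname{diag}(\lambda_i)$, and assume $\lambda=\max_i\lambda_i>0$, the other case being trivial. The functions $\partial_i\varphi$ are then orthogonal, with squared norms $\lambda_i$.

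Let $\partial_i^*=\theta_i-\partial_i$ be the adjoint of $\partial_i$, and let $\Lambda=\sum_i\lambda_i\partial_i^*\partial_i$. This operator multiplies the Hermite polynomial with multi-index $(n_i)$ by $\sum_i\lambda_in_i$. Put $S=S(\varphi,\psi)$ and

$$G=\langle S(\varphi),S(\psi)\rangle=\sum_j\lambda_j\mathbb E(\partial_j\psi)^2=(\psi,\Lambda\psi).$$

Bessel's inequality gives $\sum_{i:\lambda_i\le\lambda_j}S_{ij}^2\le\lambda_j\mathbb E(\partial_j\psi)^2$. Therefore

$$\|S\|_F^2\le G+\|B\|_F^2,\qquad B_{ij}=S_{ij}\mathbf 1\{\lambda_i>\lambda_j\}.$$

Define $P_j=\sum_iB_{ij}\partial_i\varphi$, $\chi=\sum_j\partial_j^*P_j$ and $R_x=(4\lambda+x+\Lambda)^{-1}$. Since $(\chi,\psi)=\|B\|_F^2$, Cauchy–Schwarz gives

$$\|B\|_F^4\le(\chi,R_0\chi)\,(4\lambda\mathbb E\psi^2+G).$$

It suffices to prove $(\chi,R_0\chi)\le\frac94\|B\|_F^2$.

The relations $R_0\partial_l^*=\partial_l^*R_{\lambda_l}$, $\ \partial_j\partial_l^*=\mathbf 1\{j=l\}+\partial_l^*\partial_j$ and $\partial_jR_x=R_{x+\lambda_j}\partial_j$ give

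$$(\chi,R_0\chi)=\sum_j(P_j,R_{\lambda_j}P_j)+\sum_{j,l}(\partial_lP_j,\ R_{\lambda_j+\lambda_l}\partial_jP_l).\tag{3}$$

The first sum is at most $(4\lambda)^{-1}\sum_{i,j}B_{ij}^2\lambda_i\le\frac14\|B\|_F^2$.

For the second, expand $R_{x+y}=\sum_{p,q\ge0}\binom{p+q}p(-x)^p(-y)^qR_0^{p+q+1}$. This converges absolutely for $0\le x,y\le\lambda$. Put $V_i^{(p)}=\sum_jB_{ij}\lambda_j^p\partial_j\varphi$. Because mixed partial derivatives commute, the second sum in (3) equals

$$\sum_{p,q}(-1)^{p+q}\binom{p+q}p\sum_{i,k}\big(\partial_iV_k^{(q)},\ R_0^{p+q+1}\partial_kV_i^{(p)}\big),$$

where only indices with $\lambda_i,\lambda_k>0$ contribute. Cauchy–Schwarz with weights $\lambda_i/\lambda_k$ bounds the absolute value of the inner sum by $(4\lambda)^{-p-q}\sqrt{X_pX_q}$, where

$$X_q=\sum_{i,k}\frac{\lambda_i}{\lambda_k}\big(\partial_iV_k^{(q)},R_0\,\partial_iV_k^{(q)}\big).$$

The operator $\sum_i\lambda_i\partial_i^*R_0\partial_i$ is diagonal in the Hermite basis, with eigenvalues

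$$\sum_i\frac{\lambda_in_i}{4\lambda-\lambda_i+\sum_l\lambda_ln_l}\le1.$$

Since $B_{kj}=0$ unless $\lambda_j<\lambda_k$, we obtain

$$X_q\le\sum_k\frac{\mathbb E(V_k^{(q)})^2}{\lambda_k}=\sum_{k,j}B_{kj}^2\frac{\lambda_j^{2q+1}}{\lambda_k}\le\lambda^{2q}\|B\|_F^2.$$

So the second sum in (3) is at most $\sum_{p,q}\binom{p+q}p4^{-p-q}\|B\|_F^2=2\|B\|_F^2$. □

**Lemma 6.** *Let $\varphi\in W^{1,2}$ and $\rho=S(\varphi)$. Let $u$ be a unit eigenvector for the largest eigenvalue $\lambda$ of $\rho$. Expand $\varphi(zu+\xi)=\sum_ph_p(z)\varphi_p(\xi)$ for $\xi\in u^\perp$, and define*

$$\varphi^z=\sum_p\eta^ph_p(z)\varphi_p,\qquad b_p=\mathbb E\big[\nabla\varphi(\theta)\,h_p(\langle u,\theta\rangle)\big],\qquad a(z)=\sum_{p\ge1}\eta^ph_p'(z)b_p.$$

*For a standard Gaussian $z$:*

*(a) $\mathbb E\|S(\varphi^z)\|_F^2\le\|\rho\|_F^2-\lambda^2/2$;*

*(b) $\mathbb E[S(\varphi^z)+a(z)a(z)^\top]\preceq\rho$;*

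*(c) $\mathbb E\|a(z)\|^4\le\lambda^2$.*

*Proof.* Put $\rho_p=S(\varphi_p)$. Since $u$ is an eigenvector,

$$\rho=\lambda uu^\top+\sum_p\rho_p,\qquad\sum_pp\,\mathbb E\varphi_p^2=\lambda.$$

(a) Let

$$\Delta=\|\rho\|_F^2-\|\rho_0\|_F^2=\lambda^2+\sum_{(p,q)\ne(0,0)}\langle\rho_p,\rho_q\rangle,$$

a sum of nonnegative terms. We have $\|\rho_p\|_{\rm op}\le\lambda$ for all $p$, and $\mathbb E\varphi_q^2\le\lambda$ for $q\ge1$. Lemma 5 therefore gives $\|S(\varphi_p,\varphi_q)\|_F\le3\sqrt\Delta$ for $q\ge1$. By transposition, this holds for all $(p,q)\ne(0,0)$.

Now $S(\varphi^z)=\sum_{p,q}\eta^{p+q}h_p(z)h_q(z)S(\varphi_p,\varphi_q)$ and $\|h_ph_q\|_{L^2}\le3^{(p+q)/2}$. Hence

$$\big(\mathbb E\|S(\varphi^z)-\rho_0\|_F^2\big)^{1/2}\le3\sqrt\Delta\,\big((1-\sqrt3\eta)^{-2}-1\big)\le0.6\sqrt\Delta.$$

The mean $\mathbb ES(\varphi^z)=\sum_p\eta^{2p}\rho_p$ has squared norm at most $\|\rho_0\|_F^2+\eta^2\Delta$. Adding the variance,

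$$\mathbb E\|S(\varphi^z)\|_F^2\le\|\rho_0\|_F^2+\Delta/2\le\|\rho\|_F^2-\lambda^2/2.$$

(b) We have $b_p=\sqrt{p+1}\,(\mathbb E\varphi_{p+1})u+\mathbb E\nabla\varphi_p$, so $b_pb_p^\top\preceq2(p+1)(\mathbb E\varphi_{p+1}^2)uu^\top+2\rho_p$. Therefore

$$\mathbb E\,aa^\top=\sum_{p\ge1}p\eta^{2p}b_pb_p^\top\preceq2\eta^2(\rho-\rho_0).$$

Also $\mathbb ES(\varphi^z)\preceq\rho_0+\eta^2(\rho-\rho_0)$. Add the two bounds and use $3\eta^2\le1$.

(c) Cauchy–Schwarz in each direction gives $\|b_p\|\le\sqrt\lambda$. Hence

$$(\mathbb E\|a\|^4)^{1/4}\le\sqrt\lambda\sum_{p\ge1}\eta^p\sqrt p\,3^{(p-1)/2}\le\sqrt\lambda.\qquad\square$$

*Proof of Theorem 3.* Write $\theta=\eta\zeta+\sqrt{1-\eta^2}\,\zeta'$, with $\zeta,\zeta'$ independent standard Gaussians.

**Revealing directions.** Start with $E_0=\mathbb R^n$ and $f^{(0)}=f$. For $t=1,\dots,n$, apply Lemma 6 to $f^{(t-1)}$ on $E_{t-1}$, with a measurably chosen top eigenvector $u_t$. Set

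$$z_t=\langle u_t,\zeta\rangle,\qquad E_t=E_{t-1}\cap u_t^\perp,\qquad f^{(t)}=(f^{(t-1)})^{z_t},\qquad a_t=a(z_t).$$

Let $\mathcal F_t$ be generated by $z_1,\dots,z_t$, and let $\Pi_t$ project onto $E_t$. Each $z_t$ is a standard Gaussian independent of $\mathcal F_{t-1}$. By induction, $f^{(t)}(\xi)=\mathbb E[f(\theta)\mid\mathcal F_t,\ \Pi_t\theta=\xi]$.

Let $\lambda_t=\|S(f^{(t)})\|_{\rm op}$, with $\lambda_n=0$. Telescoping (a) and (b) gives

$$\sum_{t=0}^n\mathbb E\lambda_t^2\le2Q,\qquad\mathbb E\Big[\sum_{t'>t}a_{t'}a_{t'}^\top\,\Big|\,\mathcal F_t\Big]\preceq\lambda_tI.$$

Put $A=\sum_ta_tu_t^\top$, so that $AA^\top=\sum_ta_ta_t^\top$. Write $\|\cdot\|_{S_p}$ for the Schatten norms. Using (c),

$$\mathbb E\|A\|_{S_4}^4=\sum_{t,t'}\mathbb E\langle a_t,a_{t'}\rangle^2\le\sum_t\mathbb E\big[\|a_t\|^4+2\lambda_t\|a_t\|^2\big]\le\sum_t\mathbb E[2\lambda_{t-1}^2+\lambda_t^2]\le6Q.\tag{4}$$

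**Bounding the variance by $A$.** Let $v_t=\mathbb E[\nabla f(\theta)\mid\mathcal F_t]$. The martingale $\mathbb E[f(\theta)\mid\mathcal F_t]$ ends at $U_\eta f(\zeta)$, and its derivative in $z_t$ is $\eta\langle v_t,u_t\rangle$. By (G1) in one dimension,

$$\operatorname{Var}(U_\eta f)\le\eta^2\sum_t\mathbb E\langle v_t,u_t\rangle^2.$$

In the notation of step $t$, $\Pi_{t-1}v_t=\sum_p\eta^ph_p(z_t)b_p$. This vector has conditional mean $\Pi_{t-1}v_{t-1}$ and derivative $a_t$ in $z_t$. Applying (G1) again,

$$\mathbb E\langle v_t,u_t\rangle^2+\mathbb E\|\Pi_tv_t\|^2=\mathbb E\|\Pi_{t-1}v_t\|^2\le\mathbb E\|\Pi_{t-1}v_{t-1}\|^2+\mathbb E\|a_t\|^2.$$

Sum over $t$ and use $\|v_0\|^2\le\lambda_0\le\sqrt Q$ to get

$$\operatorname{Var}(U_\eta f)\le\eta^2\Big(\sqrt Q+\sum_t\mathbb E\|a_t\|^2\Big).\tag{5}$$

**Using the Hessian.** Let $H=\mathbb E[\nabla^2f(\theta)\mid\zeta]$, so that $\mathbb E\|H\|_*\le w$. Integration by parts gives $H=(1-\eta^2)^{-1/2}\,\mathbb E[\nabla f(\theta)\zeta'^\top\mid\zeta]$. Bessel's inequality then gives $\|H\|_F\le2$.

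Differentiating $v_t$ in $z_t$ shows that $a_t=\eta\,\Pi_{t-1}\mathbb E[H\mid\mathcal F_t]u_t$. Hence $\mathbb E\|a_t\|^2=\eta\,\mathbb E\langle a_t,Hu_t\rangle$. Since $\|H\|_{S_{4/3}}\le\|H\|_*^{1/2}\|H\|_F^{1/2}$, Hölder's inequality and (4) give

$$\sum_t\mathbb E\|a_t\|^2=\eta\,\mathbb E\langle A,H\rangle\le\eta\,\mathbb E\big[\|A\|_{S_4}\|H\|_{S_{4/3}}\big]\le\eta\sqrt{2w}\,(6Q)^{1/4}.$$

Substituting into (5) and using $Q\le1$ proves the theorem. □

### B.4 Proof of Proposition 2

(i) Query the point at which some constraint has the largest posterior variance, and stop by line 1 of Algorithm 1. Let $\sigma_{j,t}^2$ be the posterior variance of $g_j$. Lemma 5.3 and the proof of Lemma 5.4 in Srinivas et al. (2010) give, for each $j$,

$$\sum_{t\le T}\sigma_{j,t-1}^2(x_t)\le\frac{2\gamma_T}{\log(1+\sigma^{-2})}\le2(1+\sigma^2)\gamma_T.$$

Posterior variances decrease, so at time $T$ all are at most $2(1+\sigma^2)c\gamma_T/T\le\epsilon^2/(8L)$. By (G1), $M$ deviates by $\epsilon/2$ from its posterior mean in a given direction with posterior probability at most $\delta$. If that mean is at most $-\epsilon/2$, the test declares infeasibility. Otherwise $\mathbb P(M\le-\epsilon\mid\mathcal D_T)\le\delta$.

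(ii) Let $K=2^{n-2}$ and $\mathcal X=[K]$. For $(b,i)\in[K]\times[n]$, take the constraint $g_{b,i}(x)=\theta_{b,i}\mathbf 1\{x=b\}$, with independent standard Gaussians $\theta_{b,i}$. A union bound gives

$$\mathbb P(M>-\epsilon)\le K\big(\tfrac12+0.4\epsilon\big)^n\le e^{0.4}/4<3/8.$$

After $K/2=c/(2n)$ queries, at least $K/2$ points are unvisited. Each is feasible independently with probability $1/(4K)$, so the posterior probability of feasibility is at least $1-e^{-1/8}>1/9$. Soundness gives $\mathbb P(\tau\le K/2)\le9\delta$, and $5/8-9/100>1/2$. □
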